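# Lipschitz Clustering via Convex Clustering: Model, Lower Bound and Sharp Constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X(n)$ be the space of nonempty subsets of a metric space $X$ with at most $n$ points, under the Hausdorff metric. A Lipschitz retraction $X(n)\to X(n-1)$ is a clustering rule that always merges some points and is stable under perturbation of the data. For normed spaces, the best Lipschitz constant is known to lie between $n-3$ (Akofor and Kovalev, 2021) and $6n-8$ (Kovalev, 2026a). We prove that it equals $(1+o(1))n$, uniformly over all nonzero normed spaces and all Hadamard spaces with more than one point. For injective spaces, including $\mathbb R$ and $\ell_\infty$, it is at most $n$, and at least $n-2/(n-1)$ when $n\ge4$ is even. In the injective case the retraction is the convex clustering model, run at the fusion threshold in the recovery theorem of Sun, Toh and Yuan. The general construction is modelled on the solution of their centroid problem.

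## 1. Introduction

A clustering rule replaces a data set by a smaller set of representatives, and one would like the output to move little when the data move little. For a metric space $X$, a *retraction* $r:X(n)\to X(n-1)$ is a map that fixes every set with fewer than $n$ points. The best possible stability of such a map in the Hausdorff metric $d_H$ is
$$\Lambda_n(X):=\inf\{\operatorname{Lip}(r)\mid r:X(n)\to X(n-1)\text{ is a retraction}\}.$$

Kovalev (2016) asked whether $\Lambda_n(X)$ is finite for Banach spaces, and whether it is bounded in $n$ for Hilbert spaces. Akofor and Kovalev (2021) studied its growth and proved $\Lambda_n(X)\ge n-3$ for nontrivial normed and Hadamard spaces. Recently, Kovalev (2026a) proved $\Lambda_n(X)\le 6n-8$ for both classes. The growth is therefore linear. To our knowledge its rate has not been determined for any of these spaces, not even the real line.

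We determine the rate by means of the convex clustering model, whose scalar form is
$$\min_{x\in\mathbb R^n}\ \frac12\sum_{i}(x_i-y_i)^2+\gamma\sum_{i<j}|x_i-x_j|.\tag{1}$$
Sun, Toh and Yuan (2018) analyse this model and its weighted version by replacing each cluster with its weighted centroid. They solve the resulting centroid problem and lift its multipliers to the original points. Their argument gives two facts that suit our purpose.

First, a set $V$ is fused once $\gamma\ge\operatorname{diam}(V)/|V|$. Second, the centroid of a fused set differs from the centroid of any part of it by at most $\gamma$ times the number of omitted points. The first fact tells us which $\gamma$ to use. The second bounds the speed of the output.

Our contributions are the following.

1. We raise the lower bound of Akofor and Kovalev by almost $2$ (Theorem 2). We also show that (1) gives $\Lambda_n(X)\le n$ for every injective space (Theorem 4). For even $n$, the two bounds differ by at most $2/(n-1)$.
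2. We prove $\Lambda_n(X)=(1+o(1))n$ for every nonzero normed space (Theorem 5). The same holds for every nontrivial metric space with a contracting barycenter (Corollary 11).

Section 2 discusses earlier constructions, and Section 3 fixes notation. Section 4 contains the lower bound and the injective case. Section 5 treats general normed spaces, and Section 6 concludes.

## 2. Related Work Based on Gradient Flows and Barycenters

Kovalev (2015) constructed Lipschitz retractions on the line. For Hilbert spaces, Kovalev (2016) followed the gradient flow of $\sum_{i<j}\|x_i-x_j\|$ until the first collision and obtained the constant $\max(n^{3/2},2n-1)$. The penalty in (1) has thus appeared in this problem before. We also borrow from that paper the separate treatment of matched and unmatched pairs of sets.

Bačák and Kovalev (2016) extended the flow to Hadamard spaces, and Akofor (2019) obtained Hölder retractions in normed spaces. The bound $6n-8$ of Kovalev (2026a) holds for retractions onto every $X(k)$ with $k<n$. That paper also covers spaces with barycenters, as our Corollary 11 does.

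On the convex clustering side, the scalar solution path was studied by Hocking et al. (2011), and product weights by Chiquet et al. (2017). For uniform weights, the threshold $\operatorname{diam}(V)/|V|$ goes back to Panahi et al. (2017). A related centroid inequality underlies the circle covering theorem of Goodman and Goodman (1945). In Section 5 we stabilize a discrete minimization with exponential weights, a standard device (McSherry and Talwar, 2007).

## 3. Preliminaries and Notation

We list a set $A\in X(n)$ as $(a_1,\dots,a_n)$, with repetitions if $|A|<n$. For lists in a normed space, put $\|A-B\|_\infty=\max_i\|a_i-b_i\|$. For $V\subset[n]$, let $D_A(V)$ be the diameter of $\{a_i\mid i\in V\}$. For an integer $K\ge2$, define the *fusion threshold*
$$\gamma_K(A):=\min_{2\le|V|\le K}\frac{D_A(V)}{|V|}.$$
It vanishes exactly when $|A|<n$, and it is $1$-Lipschitz for $\|\cdot\|_\infty$.

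**Lemma 1.** *Let $d_H(A,B)=\varepsilon>0$.*

*(a) If $\gamma_K(A)>\varepsilon$, then $B$ can be listed so that $\|A-B\|_\infty\le\varepsilon$. In particular, $\gamma_K(B)>0$.*

*(b) Let $\pi:[n]\to[n]$ satisfy $\|a_{\pi(j)}-b_j\|\le\varepsilon$ for all $j$. If $\pi$ has a fibre with $s\ge2$ elements, then $\min(s,K)\,\gamma_K(B)\le2\varepsilon$.*

*Proof.* (a) The closed $\varepsilon$-balls around the $a_i$ are disjoint, and each meets $B$. (b) The points $b_j$ in a fibre form a set of diameter at most $2\varepsilon$. ∎

A metric space is *injective* if it is isometric to a $1$-Lipschitz retract of some $\ell_\infty(\Omega)$. A *continuum* is a nonempty compact connected set. We write $\mathcal H^1$ for length measure and $W_1$ for the Kantorovich distance. We use three known results.

- **(F1)** For even $N\ge4$, the space $\{A\subset[0,1]\mid 0,1\in A,\ |A|\le N\}$ has no continuous retraction onto its subspace $|A|\le N-1$. This is Corollary 2.5 of Akofor and Kovalev (2021), based on Andersen et al. (1993).
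- **(F2)** Suppose compact metric spaces $Z_k$ have uniformly bounded diameters and, at each radius, uniformly bounded covering numbers. Then a subsequence embeds isometrically into one compact metric space (Gromov, 1981).
- **(F3)** If continua $\Gamma_k$ converge to $\Gamma$ in a compact metric space, then $\mathcal H^1(\Gamma\cap O)\le\liminf\mathcal H^1(\Gamma_k\cap O)$ for every open set $O$ (Gołąb's theorem). A continuum of finite length is arcwise connected. See Ambrosio and Tilli (2004, §4.4) and Paolini and Stepanov (2013).

## 4. Theoretical Guarantee of the Convex Clustering Retraction

### 4.1 A Lower Bound for All Retractions

We use the same obstruction as Akofor and Kovalev, with different comparison sets.

**Theorem 2.** *Let $X$ be a geodesic space with more than one point. Let $n\ge4$, and let $N$ be the largest even integer with $N\le n$. Then*
$$\Lambda_n(X)\ \ge\ \frac{N+\sqrt{N^2-8}}2\ \ge\ N-\frac2{N-1}.$$

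*Proof.* Suppose there is a retraction with constant $\Lambda$. A geodesic segment is a $1$-Lipschitz retract of $X$. After rescaling, we obtain a $\Lambda$-Lipschitz retraction $r$ for the interval $[-R,R]$, where $R=100(\Lambda+1)$.

For $A\subset[-1,2]$ with $|A|\le N$, put $r'(A)=r(A)$ if $n$ is even. If $n$ is odd, the set $r(A\cup\{R\})$ is within $2\Lambda$ of $\{0,R\}$, and we let $r'(A)$ be its part near $0$. In both cases $r'$ is $\Lambda$-Lipschitz, its values have at most $N-1$ points, and it fixes sets with at most $N-1$ points.

There is a set $A\subset[0,1]$ containing $0$ and $1$ for which $r'(A)$ is a singleton. Otherwise, rescaling each $r'(A)$ to have extreme points $0$ and $1$ would contradict (F1). This $A$ has $N$ points.

Consider a gap of length $g$ between consecutive points of $A$. Form $B$ by replacing these two points with their midpoint and moving each remaining extreme point of $A$ outward by $g/2$. Then $r'(B)=B$ and $d_H(A,B)\le g/2$, so $\Lambda g\ge\operatorname{diam}B$. This diameter is $1$ for the two end gaps and $1+g$ for the other $N-3$ gaps. Hence $\Lambda>1$, and summing the gaps gives
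$$\frac2\Lambda+\frac{N-3}{\Lambda-1}\le1,\qquad\text{that is,}\qquad \Lambda^2-N\Lambda+2\ge0.$$
The smaller root is below $1$. The larger root $\Lambda_0$ satisfies $\Lambda_0\ge N-1$ and $\Lambda_0=N-2/\Lambda_0$. ∎

### 4.2 An Upper Bound for Injective Spaces

For $y\in\mathbb R^n$ and positive masses $m_1,\dots,m_n$, let $x(y,m)$ be the solution of
$$\min_x\ \frac12\sum_i m_i(x_i-y_i)^2+\sum_{i<j}m_im_j|x_i-x_j|.\tag{2}$$
For $m=\gamma\mathbf 1$, this is (1). The optimality condition is
$$x_i-y_i+\sum_{j\ne i}m_jz_{ij}=0,\qquad z_{ij}=-z_{ji}\in\partial|\cdot|(x_i-x_j).\tag{3}$$

**Lemma 3.**

*(a) If $D_y(V)\le\gamma|V|$, then $x(y,\gamma\mathbf 1)$ is constant on $V$.*

*(b) $|x_i(y,m)-x_i(y',m)|\le\|y-y'\|_\infty$.*

*(c) $|x_i(y,m)-x_i(y,m')|\le\sum_j|m_j-m'_j|-\min_j|m_j-m_j'|$. This remains true if some entries of $m'$ vanish, provided $m_i'>0$ and the massless labels are omitted from (2).*

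*Proof.* (a) This is the lifting argument of Sun, Toh and Yuan. Solve the centroid problem in which $V$ is replaced by its mean, with mass $\gamma|V|$. Give each $i\in V$ the value and the outside multipliers of this new point. For $i,j\in V$, set $z_{ij}=(y_i-y_j)/(\gamma|V|)\in[-1,1]$. Then (3) holds.

(b), (c) Let $I=\{j\mid x_j=x_i\}$ have total mass $m_I$ and weighted mean $\bar y_I$. Averaging (3) over $I$, and subtracting the average from (3), gives
$$x_i=\bar y_I+\sum_{x_j>x_i}m_j-\sum_{x_j<x_i}m_j,\qquad |y_j-\bar y_I|\le m_I-m_j\quad(j\in I).\tag{4}$$
Along a segment in $(y,m)$, the solution is continuous and semialgebraic. So the ordering of its coordinates is constant between finitely many parameter values, and there we may differentiate (4).

If only $y$ varies, then $|\dot x_i|\le\|\dot y\|_\infty$. If only $m$ varies, then
$$|\dot x_i|\le\sum_{j\notin I}|\dot m_j|+\sum_{j\in I}|\dot m_j|\frac{|y_j-\bar y_I|}{m_I}\le\sum_j|\dot m_j|-\sum_{j\in I}\frac{m_j}{m_I}|\dot m_j|.$$
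Integration proves both bounds. The last assertion follows by taking a limit. Indeed, the solutions stay bounded by (3), and the limit problem has a unique solution on the labels of positive mass. ∎

**Theorem 4.** *If $X$ is injective, then $\Lambda_n(X)\le n$ for all $n\ge2$.*

*Proof.* It suffices to treat $X=\ell_\infty(\Omega)$. Put $\gamma_A=\gamma_n(A)$. Solve (1) with $\gamma=\gamma_A$ in each coordinate, obtaining points $x_i(A)$, and set $r(A)=\{x_i(A)\}$. By (3), $\|x_i(A)-a_i\|\le(n-1)\gamma_A$. By Lemma 3(a), a set $V$ attaining $\gamma_A$ is fused in every coordinate. Thus $r$ is a retraction.

By scaling and symmetry, assume $d_H(A,B)=1$ and $\gamma_A\ge\gamma_B$.

(1) Suppose $\gamma_A>1$. List $B$ as in Lemma 1(a). Lemma 3 gives
$$\|x_i(A)-x_i(B)\|\le1+(n-1)|\gamma_A-\gamma_B|\le n.$$

(2) Suppose $\gamma_A\le1$. It is enough to show $\|x_i(A)-x_k(B)\|\le n$ whenever $\|a_i-b_k\|\le1$. This is immediate if $\gamma_B=0$. Otherwise, choose $\pi$ as in Lemma 1(b) with $\pi(k)=i$, and put $m_l'=\gamma_B|\pi^{-1}(l)|$. Then $0\le m'_l\le2$ and $\sum_l m_l'=n\gamma_B$.

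Move each $b_j$ to $a_{\pi(j)}$. By Lemma 3(b), this changes $x_k(B)$ by at most $1$. Coinciding points are fused, so the new problem is (2) with data $A$ and masses $m'$. By Lemma 3(c), $\|x_i(A)-x_k(B)\|\le1+\Sigma$, where $\Sigma$ is a sum of $n-1$ of the numbers $|\gamma_A-m_l'|$.

If all fibres have at most two elements, then $m_l'\le2\gamma_A$. Each term is then at most $\gamma_A$, and $\Sigma\le n-1$.

Otherwise $n\ge3$ and $\gamma_B\le2/3$, so $n\gamma_B\le n-1$. Convexity gives $|\gamma_A-m|\le\gamma_A+(1-\gamma_A)m$ for $m\in[0,2]$. Therefore
$$\Sigma\le(n-1)\gamma_A+(1-\gamma_A)n\gamma_B\le n-1.\qquad∎$$

**Remark.** Half the smallest distance in $A$ would also be large enough to force a fusion. The smaller threshold $\min_V D_A(V)/|V|$ is what bounds the masses $m_l'$ in case (2).

## 5. A Centroid Averaging Method for General Normed Spaces

### 5.1 Main Result

**Theorem 5.** *There is a sequence $\delta_n\to0$ such that every real normed space $X$ admits a retraction $r:X(n)\to X(n-1)$ with $\operatorname{Lip}(r)\le(1+\delta_n)n$ and $r(A)\subset\operatorname{conv}A$, for all $n$ beyond an absolute threshold. Consequently $\Lambda_n(X)/n\to1$, uniformly over nonzero normed spaces.*

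A general norm has no usable coordinates, but (4) suggests a substitute. Let $\bar y_i(t)$ be the centroid of the cluster of $i$ in (1) at parameter $t$. By (4), the derivative of $x_i/\gamma$ is $-\bar y_i(\gamma)/\gamma^2$, so
$$x_i(\gamma)=\gamma\int_\gamma^\infty\bar y_i(t)\,\frac{dt}{t^2}.\tag{5}$$
We keep this formula and replace the centroids by points with the following properties. Part (i) is the fusion property, and part (v) is the analogue of the centroid inequality in (4).

**Proposition 6.** *Fix an integer $K\ge2$, and let $n$ be sufficiently large in terms of $K$. For $A\in X^n$, $i\in[n]$ and $t>0$, there are $c_i(A,t)\in\operatorname{conv}A$ and $R_i(A,t)\ge0$, continuous in $t$ and compatible with relabelling, such that:*

*(i) $c_i(A,t)=c_j(A,t)$ if $i,j\in V$, $|V|\le K$ and $D_A(V)\le(1-1/K)t|V|$;*

*(ii) $\|c_i(A,t)-c_i(B,t)\|\le(n/K)\|A-B\|_\infty$;*

*(iii) $\|c_i(A,t)-a_i\|\le R_i(A,t)+nt/K$;*

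*(iv) $\int_\gamma^{K^2\gamma}R_i(A,t)\,t^{-2}dt\le(1+1/K)n$ for every $\gamma>0$.*

*(v) Let $t\le t'\le Kt$ and $0\le\varepsilon\le t'$. Suppose that $\pi:[n]\to[n]$ has fibres of size at most $t'/t$, that $\|a_{\pi(j)}-b_j\|\le\varepsilon$ for all $j$, and that $\|a_i-b_k\|\le\varepsilon$. Then*
$$\|c_i(A,t')-c_k(B,t)\|\le R_i(A,t')-R_k(B,t)+nt'/K.$$

We prove the proposition in Sections 5.2–5.4. There, $O(\cdot)$ and $o(\cdot)$ refer to $n\to\infty$ with $K$ fixed, and they are uniform in all other data.

### 5.2 Clusters with Slack

A *path* is a sequence $j_0,\dots,j_p$ of distinct labels. Its *defect at level $t$* is
$$\max_{0\le\alpha\le\beta\le p}\big(\|a_{j_\alpha}-a_{j_\beta}\|-2t(\beta-\alpha)\big).$$
Let $e_t(i,j)$ be the least defect of a path from $i$ to $j$. It is nonincreasing and continuous in $t$, and $2$-Lipschitz in $A$. Moreover,
$$0\le e_t(i,j)\le\|a_i-a_j\|\le2nt+e_t(i,j).\tag{6}$$
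It also satisfies the triangle inequality: follow the first path until it first meets the second, and continue along the second.

The *cluster of $i$ at level $t$ with slack $h$* is
$$S_{A,i}(t,h):=\{a_j\mid e_t(i,j)\le h\}.$$
It is $(h+2t)$-*connected*, meaning that any two of its points are joined within it by steps of at most that length.

To obtain exact fusion, we adjust $e_t$ slightly. Call $V$ *$u$-tight* if $2\le|V|\le K$ and $D_A(V)\le u|V|$. Let $C_u(i)$ consist of $i$ and all labels reached from $i$ through overlapping $u$-tight sets. Put
$$g_t(i,j):=\frac Kt\int_{t-t/K}^t\ \min_{i'\in C_u(i)}e_t(i',j)\,du.$$

**Lemma 7.**

*(a) $e_t-4Kt\le g_t\le e_t$, and $g_t$ is $(4K^2+2)$-Lipschitz in $A$.*

*(b) If $i,i'$ lie in a $(t-t/K)$-tight set, then $g_t(i,\cdot)=g_t(i',\cdot)$.*

*(c) Under the hypotheses of Proposition 6(v), let $h\ge8t'$. Then every point of $S_{B,k}(t,h)$ is within $2h$ of $S_{A,i}(t',3h)$.*

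*Proof.* (a) Let $i'\in C_t(i)\setminus\{i\}$, and take a shortest chain $V_1,V_2,\dots$ of overlapping $t$-tight sets from $i$ to $i'$. Each label lies in at most two of these sets. Form a path from $i$ to $i'$ by listing $V_1$, then $V_2\setminus V_1$, and so on.

If the labels at positions $\alpha\le\beta$ first occur in $V_l$ and $V_{l'}$, their distance is at most
$$t\sum_{s=l}^{l'}|V_s|\le2t\,|V_l\cup\dots\cup V_{l'}|\le2t(\beta-\alpha+2K).$$
Thus $e_t(i,i')\le4Kt$.

Let $G_A(u)$ denote the integrand defining $g_t$. It is nonincreasing, and for all real $u\le t$ it takes values in $[e_t(i,j)-4Kt,\ e_t(i,j)]$. This gives the two inequalities.

If $\|A-B\|_\infty\le\varepsilon$, every $(u-\varepsilon)$-tight set for $A$ is $u$-tight for $B$. Hence $G_B(u)\le G_A(u-\varepsilon)+2\varepsilon$. The integral of $G_A(u-\varepsilon)-G_A(u)$ over $[t-t/K,t]$ is at most $4Kt\varepsilon$. The Lipschitz bound follows by symmetry.

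(b) We have $C_u(i)=C_u(i')$ throughout the range of integration.

(c) Take a path in $B$ from $k$ to $j$ with defect at most $h$ at level $t$. Cut it into consecutive blocks of $s=\lfloor t'/t\rfloor$ labels, and discard an incomplete last block. If there is no complete block, then $\|b_j-a_i\|\le h+3t'\le2h$.

Otherwise, any $l$ blocks have at least $l$ distinct images under $\pi$. By Hall's theorem, we can select one image from each block, all distinct. They form a path in $A$ whose defect at level $t'$ is at most $h+2st+2\varepsilon\le h+4t'$. Its first point is within $h+4t'$ of $a_i$. So its last label $j'$ satisfies $e_{t'}(i,j')\le2h+8t'\le3h$. Finally, $\|a_{j'}-b_j\|\le h+4st+\varepsilon\le2h$. ∎

### 5.3 Centroids with Respect to Length

Sets that are close in the Hausdorff metric can have very different counting centroids. We therefore weight by length, for which the centroid inequality still holds.

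**Lemma 8.** *Let $\mu,\mu_0$ be probability measures on a continuum $\Gamma$, and let $\ell\ge\ell_0\ge0$. If $\ell\mu\ge\mathcal H^1|_\Gamma$ and $\ell\mu\ge\ell_0\mu_0$, then $W_1(\mu,\mu_0)\le(\ell-\ell_0)/2$.*

*Proof.* If $\ell=0$, then $\Gamma$ is a point. Otherwise, let $f$ be $1$-Lipschitz. The image of $\ell\mu$ under $f$ is carried by the interval $f(\Gamma)$ and dominates Lebesgue measure there. So its nondecreasing quantile function $f^*:[0,\ell]\to f(\Gamma)$ is $1$-Lipschitz, with $f^*(0)=\min_\Gamma f$. Since $\ell_0\mu_0\le\ell\mu$,
$$\int f\,d\mu_0\ge\int_0^1f^*(\ell_0s)\,ds\ge\int_0^1f^*(\ell s)\,ds-\frac{\ell-\ell_0}2=\int f\,d\mu-\frac{\ell-\ell_0}2.\qquad∎$$

For a finite tree $T$ with vertices in $X$, let $\ell(T)$ be the total length of its edges, drawn as segments. Let $\mu_T$ be the normalized length measure on these segments, counted with multiplicity. If $\ell(T)=0$, it is a Dirac mass. Let $c(T)$ be the mean of $\mu_T$.

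We write $d(x,T)$ for the distance from $x$ to the *vertex set* of $T$, and put $\operatorname{ex}(S,T)=\max_{x\in S}d(x,T)$. Lemma 8 with $\ell_0=0$ gives
$$\|c(T)-x\|\le d(x,T)+\ell(T)/2.\tag{7}$$

**Lemma 9.** *For every $\eta>0$ there is $\rho=\rho(\eta)\in(0,1)$ with the following property, in every normed space. Let $S$ be a nonempty finite $\rho$-connected set. Let $T,T'$ be trees of length at most $3$ with $\operatorname{ex}(S,T),\operatorname{ex}(S,T')\le\rho$. Then there is a tree $T_0$ with at most $1/\rho$ vertices, all in $S$, such that $\operatorname{ex}(S,T_0)\le\eta$ and*
$$\|c(T)-c(T')\|\le\tfrac12\big(\ell(T)+\ell(T')\big)-\ell(T_0)+\eta.$$

*Proof.* Suppose $(S_k,T_k,T_k')$ are counterexamples with $\rho_k\to0$. The unions $S_k\cup T_k\cup T_k'$ satisfy (F2), so we may regard them as subsets of one compact space. Passing to a subsequence, assume that:

- the three sets converge to $\Gamma_0,\Gamma,\Gamma'$;
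- the lengths of the trees converge to $\ell,\ell'$;
- the measures $\mu_{T_k},\mu_{T'_k}$ converge weakly to $\mu,\mu'$.

The limit sets are continua, and $\Gamma_0\subset\Gamma\cap\Gamma'$. Applying (F3) to shrinking neighbourhoods of compact sets gives $\ell\mu\ge\mathcal H^1|_\Gamma$ and $\ell'\mu'\ge\mathcal H^1|_{\Gamma'}$.

Put $\ell_0=\mathcal H^1(\Gamma_0)$. Let $\mu_0$ be normalized length on $\Gamma_0$, or the Dirac mass if $\Gamma_0$ is a point. Two applications of Lemma 8 give
$$\limsup_k\|c(T_k)-c(T_k')\|\le W_1(\mu,\mu')\le\tfrac12(\ell+\ell')-\ell_0.$$

Take a finite $\eta/2$-net of $\Gamma_0$. Join its points successively by arcs in $\Gamma_0$, stopping each arc when it meets the part already built. The net points and the meeting points are the vertices of a finite tree. Its edge distances sum to at most $\ell_0$.

Move these vertices to nearest points of $S_k$, and pass to a spanning tree if some of them coincide. For large $k$, the result has at most $1/\rho_k$ vertices, length at most $\ell_0+\eta/2$, and excess at most $\eta$. This contradicts the choice of $(S_k,T_k,T_k')$. ∎

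### 5.4 Construction of the Centers

Put $J=12K$ and $\lambda_0=2$. For $\nu=1,\dots,J$, put
$$\eta_\nu=\frac1{4K\lambda_{\nu-1}},\qquad\lambda_\nu=\frac4{\rho(\eta_\nu)}.$$
These numbers depend only on $K$. Below, $\lambda$ is one of $\lambda_0,\dots,\lambda_J$, and $tn^{0.6}\le h\le tn^{0.7}$.

Let $\mathcal T$ be the set of trees on at most $n^{1/4}$ labels, drawn on the points of $A$. Then $\ln|\mathcal T|\le2n^{1/4}\ln n$. For fixed $A,i,t$, define
$$\Phi(T):=\ell(T)+\lambda\max_j\Big\{d(a_j,T)-\sqrt n\,\big(g_t(i,j)-h\big)_+\Big\},\qquad M(h,\lambda):=\min_{T\in\mathcal T}\Phi(T).$$
For large $n$,
$$\ell(T)+\lambda\operatorname{ex}(S_{A,i}(t,h),T)\ \le\ \Phi(T)\ \le\ \ell(T)+\lambda\operatorname{ex}(S_{A,i}(t,3h),T).\tag{8}$$
The left inequality follows from $g_t\le e_t$. For the right one, suppose $e_t(i,j)>3h$. By Lemma 7(a) and (6),
$$\sqrt n\,(g_t(i,j)-h)\ge\tfrac12\sqrt n\,e_t(i,j)\ge\|a_i-a_j\|.$$
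So the term for $j$ in the maximum does not exceed the term for $i$.

Choose $T\in\mathcal T$ at random, with probability proportional to $e^{-\Phi(T)/h}$, and put $\bar c(h,\lambda)=\mathbb E\,c(T)$. The entropy of this distribution is at most $\ln|\mathcal T|$. Hence
$$\mathbb E\,\Phi(T)\le M(h,\lambda)+h\ln|\mathcal T|=M(h,\lambda)+o(nt).\tag{9}$$
Finally, average over $z$ uniform in $[0.6,0.7]$ and $\nu$ uniform in $\{1,\dots,J\}$:
$$c_i(A,t):=\operatorname*{avg}_{z,\nu}\ \bar c(tn^z,\lambda_\nu),\qquad R_i(A,t):=\tfrac12\operatorname*{avg}_{z,\nu}\ M(tn^z,\lambda_\nu).$$

The next lemma shows that each data point pays for length only once as the level increases.

**Lemma 10.** *Given $A$, $i$ and $\gamma>0$, there are $\tau_1,\dots,\tau_n\in[\gamma,\infty]$ such that*
$$M(h,\lambda)\le2\sum_{\tau_l\le t}\tau_l+o(n\gamma)$$
*for all $t\in[\gamma,K^2\gamma]$ and all admissible $h,\lambda$. In particular, taking $\gamma=t$, we always have $M(h,\lambda)\le(2+o(1))nt$.*

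*Proof.* Put $H=3K^2\gamma n^{0.7}$, so that $H\ge3h$. For each $j$ with $e_{K^2\gamma}(i,j)\le H$, let $t_j$ be the least $t\ge\gamma$ with $e_t(i,j)\le H$. Process these labels in order of increasing $t_j$. We maintain a set $W$ of used labels and a tree $T$, both initially consisting of $i$.

Skip $j$ if $a_j$ is within $n^{0.9}\gamma$ of a used point. Otherwise, take a path from $i$ to $j$ with defect at most $H$ at level $t_j$. Let $w$ be its last label in $W$, and let $p$ be the number of labels after $w$. Then proceed as follows.

- Add these $p$ labels to $W$, and set $\tau_l=t_j$ for each of them.
- Add every $\lceil n^{0.8}\rceil$-th of them, and also $j$, to the vertices of $T$.
- Join the new vertices in order, and join the first to the old vertex nearest to $a_w$.

Labels that never receive a value get $\tau_l=\infty$.

Since $2t_jp+H\ge n^{0.9}\gamma$, there are $O(n^{0.1})$ such steps. So $T$ has $O(n^{0.2})$ vertices and belongs to $\mathcal T$. Every used point is within $O(n^{0.8}\gamma)$ of a vertex. One step therefore adds length at most
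$$2t_jp+(pn^{-0.8}+1)H+O(n^{0.8}\gamma).$$
After all $j$ with $t_j\le t$ have been processed, we have
$$\ell(T)\le2\sum_{\tau_l\le t}\tau_l+O(n^{0.9}\gamma),\qquad \operatorname{ex}(S_{A,i}(t,H),T)=O(n^{0.9}\gamma).$$
Now apply (8). ∎

*Proof of Proposition 6.* Continuity in $t$, compatibility with relabelling and membership in $\operatorname{conv}A$ follow from the definitions.

(i) The function $\Phi$ depends on $i$ only through $g_t(i,\cdot)$. Apply Lemma 7(b).

(iii) Since $\lambda\ge2$, (7) and (8) give $\|c(T)-a_i\|\le\Phi(T)/2$. Apply (9).

(iv) Apply Lemma 10 and the identity $\int_{\tau}^\infty\tau t^{-2}dt=1$.

(ii) Move $A$ along a segment at unit speed for $\|\cdot\|_\infty$. If the edges of $T$ have lengths $\ell_e$ and midpoints $o_e$, then $c(T)=\sum_e\ell_eo_e/\ell(T)$. Almost everywhere,
$$\|\dot c(T)\|\le1+\sum_e|\dot\ell_e|\frac{\|o_e-c(T)\|}{\ell(T)}\le1+2n^{1/4}.$$
The case $\ell(T)=0$ occurs at one parameter value at most, where $c(T)$ is continuous, or on the whole segment, where $c(T)$ is a vertex.

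Lemma 7(a) gives $|\dot\Phi(T)|=O(\sqrt n)$. Also $\mathbb E\|c(T)-a_i\|=O(nt)$, by the proof of (iii) and Lemma 10. Therefore
$$\dot{\bar c}=\mathbb E\,\dot c(T)-h^{-1}\,\mathbb E\big[(\dot\Phi-\mathbb E\dot\Phi)(c(T)-a_i)\big]$$
has norm $O(n^{1/4}+n^{3/2}t/h)=O(n^{0.9})$. This is at most $n/K$ for large $n$.

(v) Put $U=nt'$. Use the subscript $B$ for the data $(B,k,t)$, and the subscript $A$ for $(A,i,t')$. Fix $\nu\ge1$. Take $h$ such that $h$ and $h/3$ are admissible for $t$, and $3h$ is admissible for $t'$. Draw $T$ for $B$ with parameters $(h,\lambda_\nu)$. Independently, draw $T'$ for $A$ with parameters $(3h,\lambda_\nu)$.

By (9), Lemma 10 and Markov's inequality applied to $\Phi-M$, the event
$$\Phi_B(T)\le3U,\qquad\Phi_A(T')\le3U$$
has probability $1-o(1)$. By (9) again, its complement contributes $o(U)$ to the expectations of $\Phi_B(T)$ and $\Phi_A(T')$. It therefore contributes $o(U)$ to that of $\|c(T)-c(T')\|$.

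On this event, let $S=S_{B,k}(t,h)$. By (8) and Lemma 7(c), both $\operatorname{ex}(S,T)$ and $\operatorname{ex}(S,T')$ are at most
$$3U/\lambda_\nu+2h\le\rho(\eta_\nu)U.$$
The set $S$ is $\rho(\eta_\nu)U$-connected, and both trees have length at most $3U$. So Lemma 9, rescaled by $U$, supplies a tree $T_0\in\mathcal T$ on the points of $B$ with $\operatorname{ex}(S,T_0)\le\eta_\nu U$. The right side of (8) gives
$$M_B(h/3,\lambda_{\nu-1})\le\ell(T_0)+\lambda_{\nu-1}\eta_\nu U.$$
Insert this into the inequality of Lemma 9, use $\ell\le\Phi$, and take expectations:
$$\|\bar c_B(h,\lambda_\nu)-\bar c_A(3h,\lambda_\nu)\|\le\frac{M_B(h,\lambda_\nu)+M_A(3h,\lambda_\nu)}2-M_B(h/3,\lambda_{\nu-1})+\frac U{2K}+o(U).$$

Now average over $\nu$ and over $h=tn^z$. The parameters $3h$ and $h/3$ correspond to shifts of $z$ by $O(1/\ln n)$. All values of $M$ and $\|\bar c-a_i\|$ are $O(U)$. So these shifts, and the excluded values of $z$, change the averages by $o(U)$.

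Replacing $\lambda_\nu$ by $\lambda_{\nu-1}$ lowers the average of $M_B$ by at most $3U/J=U/(4K)$, since the two sums differ only in their end terms. Hence
$$\|c_k(B,t)-c_i(A,t')\|\le R_k(B,t)+R_i(A,t')-2R_k(B,t)+\frac{3U}{4K}+o(U).$$
This proves (v) for large $n$. ∎

### 5.5 The Retraction and Its Lipschitz Constant

*Proof of Theorem 5.* Let $K$ be large, and put $L=\ln K$ and $\zeta=(\ln L)/L$. Let $n\ge K$ be large enough for Proposition 6. In this proof, implied constants are absolute. It suffices to construct a retraction with constant $(1+O(\zeta))n$, because we may then let $K$ grow slowly with $n$.

Let $\omega(u)=1-(\ln u)/L$ on $[1,K]$, and let $\omega=0$ elsewhere. Put $\kappa=\big(\int\omega(u)u^{-2}du\big)^{-1}=1+O(1/L)$. Following (5), define
$$x_i(A,\gamma)=\kappa\gamma\int c_i(A,t)\,\omega(t/\gamma)\frac{dt}{t^2},\qquad P_i(A,\gamma)=\kappa\gamma\int R_i(A,t)\,\omega(t/\gamma)\frac{dt}{t^2},$$
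with $x_i(A,0)=a_i$. The weights integrate to $1$.

Set $\gamma_A=\frac K{K-1}\gamma_K(A)$ and $r(A)=\{x_i(A,\gamma_A)\mid i\in[n]\}$. By (i), a set attaining $\gamma_K(A)$ is fused. So $r$ is a retraction, and $r(A)\subset\operatorname{conv}A$. By (iii) and (iv),
$$P_i(A,\gamma)\le(1+O(\zeta))n\gamma,\qquad\|x_i(A,\gamma)-a_i\|\le(1+O(\zeta))n\gamma.\tag{10}$$

Let $d_H(A,B)=\varepsilon>0$, and put $\varepsilon'=K\varepsilon/(K-1)$.

(1) *Suppose $\max(\gamma_A,\gamma_B)>\varepsilon'$.* By Lemma 1(a), we may assume $\|A-B\|_\infty\le\varepsilon$. Both thresholds are then positive, and $|\gamma_A-\gamma_B|\le\varepsilon'$. Differentiation gives
$$\partial_\gamma x_i(A,\gamma)=\kappa\int_\gamma^{K\gamma}\big(\omega(t/\gamma)+1/L\big)\big(c_i(A,t)-c_i(A,\gamma)\big)\frac{dt}{t^2}.$$
By (v) with $B=A$, we have $\|c_i(A,t)-c_i(A,\gamma)\|\le R_i(A,t)+nt/K$. So (iv) bounds the derivative by $(1+O(\zeta))n$. Together with (ii), this gives
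$$\|x_i(A,\gamma_A)-x_i(B,\gamma_B)\|\le(1+O(\zeta))n\varepsilon.$$

(2) *Suppose $\gamma_A,\gamma_B\le\varepsilon'$.* Take any $i,k$ with $\|a_i-b_k\|\le\varepsilon$. Put
$$v_A=x_i(A,\gamma_A)-a_i,\qquad v_B=x_k(B,\gamma_B)-b_k,$$
and $P_A=P_i(A,\gamma_A)$, $P_B=P_k(B,\gamma_B)$. It suffices to show $\|v_A-v_B\|\le(1+O(\zeta))n\varepsilon$.

If $\min(\gamma_A,\gamma_B)\le\varepsilon'/L$, this follows from (10). Otherwise, put
$$\gamma_*=2\varepsilon',\qquad p=\gamma_*/\gamma_A,\qquad q=\gamma_*/\gamma_B.$$
Then $2\le p,q\le2L<K$.

(2a) We claim that
$$\|pv_A-v_B\|\le pP_A-P_B+O(\zeta n\varepsilon).\tag{11}$$
Let $v_*=x_i(A,\gamma_*)-a_i$ and $P_*=P_i(A,\gamma_*)$. By Lemma 1(b), a nearest-point map from $B$ to $A$ has fibres of size at most $q$. Apply (v) with $t=\gamma_Bu$ and $t'=\gamma_*u$, and integrate against $\kappa\omega(u)u^{-2}du$. This gives
$$\|v_*-v_B\|\le P_*-P_B+O(\zeta n\varepsilon).$$

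Next, the function $w(t)=\omega(t/\gamma_A)-\omega(t/\gamma_*)$ is supported in $[\gamma_A,K^2\gamma_A]$ and satisfies $w\ge-(\ln p)/L$. So $|w|\le w+O(\zeta)$ on that interval. By (iii) and (iv),
$$\|pv_A-v_*\|\le\kappa\gamma_*\int|w(t)|\Big(R_i(A,t)+\frac{nt}K\Big)\frac{dt}{t^2}\le pP_A-P_*+O(\zeta n\varepsilon).$$
Adding the last two estimates proves (11). By symmetry,
$$\|qv_B-v_A\|\le qP_B-P_A+O(\zeta n\varepsilon).\tag{12}$$

(2b) Put $\alpha=\frac{q-1}{pq-1}$ and $\beta=\frac{p-1}{pq-1}$. Both lie in $[0,\frac12]$, and $\alpha p+\beta=\beta q+\alpha=1$. Hence
$$v_A-v_B=\alpha(pv_A-v_B)-\beta(qv_B-v_A).$$
By (10), (11) and (12),
$$\begin{aligned}\|v_A-v_B\|&\le(1-2\beta)P_A+(1-2\alpha)P_B+O(\zeta n\varepsilon)\\&\le\frac{2(p+q-4+1/p+1/q)}{pq-1}\,n\varepsilon+O(\zeta n\varepsilon).\end{aligned}$$
In the last fraction, the denominator exceeds the numerator by $(p-2)(q-2)+3-2/p-2/q$, which is positive. This finishes case (2) and proves the upper bound. The matching lower bound is Theorem 2. ∎

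**Corollary 11.** *Let $X$ be a metric space with more than one point. Suppose there is a map $\operatorname{bar}$ from finitely supported probability measures on $X$ to $X$ that is $1$-Lipschitz for $W_1$ and satisfies $\operatorname{bar}(\delta_x)=x$. Then $\Lambda_n(X)=(1+o(1))n$, uniformly in $X$. This applies to Hadamard spaces, whose barycenters have these properties (Sturm, 2003).*

*Proof.* Embed $X$ isometrically in its Lipschitz-free space. The convex hull of the image is the set of finitely supported probability measures with the metric $W_1$. Apply Theorem 5, and then apply $\operatorname{bar}$ to each output point.

For the lower bound, the curves $s\mapsto\operatorname{bar}((1-s)\delta_x+s\delta_y)$ are geodesics, so Theorem 2 applies. ∎

## 6. Conclusion

The best Lipschitz constant of a retraction $X(n)\to X(n-1)$ is asymptotic to $n$ in every nontrivial normed or Hadamard space. To first order, the obstruction already present on an interval is the only one. In injective spaces, convex clustering at the threshold $\min_V D_A(V)/|V|$ is optimal to within $2/(n-1)$ for even $n\ge4$.

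Three questions remain. Lemma 9 uses compactness, so Theorem 5 gives no explicit rate for $\delta_n$, and we do not know whether $\Lambda_n(X)\le n+O(1)$ in all normed spaces. For odd $n$, our bounds for injective spaces differ by about $1$. Finally, we have not determined the leading constant for retractions onto $X(k)$ with $k<n-1$.
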